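\documentclass[11pt,reqno]{article}
\usepackage{amsfonts, amsthm, amsmath, amssymb}
\usepackage[english]{babel}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\M}{\mathcal M}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\ii}{\mathbf i}
\newcommand{\lto}{\rightsquigarrow}

\title{Noncommutative local limits for representations of large unitary groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study, on the lattice scale, the joint behavior of the highest weights of non-nested subgroups $U(V)$ in a representation of a large unitary group, for subspaces $V$ that differ in boundedly many dimensions. Suppose that the random Gelfand--Tsetlin patterns of a sequence of characters have a local limit with infinitely many particles in each row. We prove that the traces of all noncommutative monomials in the occupation projections then converge, and that their limits depend only on this local limit. They are described by an action of $U(\infty)$ on a von Neumann algebra of lozenge tilings. When the local limit is an ergodic translation invariant Gibbs measure of liquid slope, the limiting projections generate the hyperfinite $\mathrm{II}_1$ factor, and the joint law for two subspaces of equal dimension is a determinantal process with an explicit kernel depending on their principal angles.
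\end{abstract}

\section{Introduction}

Restricting a representation of $U(N)$ to the chain $U(1)\subset U(2)\subset\dots$ produces a random Gelfand--Tsetlin pattern, or equivalently a random lozenge tiling. For many large representations this tiling is understood on two scales. Globally, its height function fluctuates as the Gaussian Free Field (GFF), see \cite{BF}, \cite{BG}. Locally, it converges to a translation invariant Gibbs measure whose rows are discrete sine processes, see \cite{BF}, \cite{BK}, \cite{Pet}, \cite{Gor}.

Both statements concern a commutative algebra of operators attached to one flag in $\mathbb C^N$. Every flag has such an algebra, and the algebras of different flags do not commute. Borodin and Bufetov \cite{BB1}, \cite{BB2} asked for their joint behavior, and they found it on the global scale for the one-sided Plancherel characters and coordinate flags. The limit is a family of correlated GFFs, the same one as for submatrices of Wigner matrices \cite{Bor}; see \cite{Kuan}, \cite{Lie} for related Gaussian limits. This limit is commutative, so the noncommutative effects that motivated the question are not visible in it.

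The purpose of this paper is to show that these effects survive on the local scale, and to identify the limit.

For a subspace $V\subset\mathbb C^N$ and an integer $x$, let $\eta^V_x$ be the projection onto those $U(V)$-isotypic components whose highest weight has a particle at $x$. We consider subspaces that differ from each other in boundedly many dimensions, and positions $x$ at bounded distance from each other. Examples are the coordinate subspaces given by index sets with bounded symmetric differences.

Our main result (Theorem \ref{th:1}) is that commutative local convergence implies noncommutative local convergence. If the tiling of one flag has a local limit $\PP$ with infinitely many particles in each row, then the traces of all monomials in the $\eta^V_x$ converge, and the limits depend on $\PP$ only. Nothing else is assumed about the characters. The theorem thus applies wherever a bulk limit is known: to Plancherel representations, to irreducible representations with a limiting profile, to their tensor products, and to tensor powers of $\mathbb C^N$.

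The limit lives in the von Neumann algebra generated by local functions and local moves of a tiling of the plane. We show that this algebra carries an action of the infinite-dimensional unitary group, which moves the tiling of one flag to the tilings of the other flags. For the usual bulk Gibbs measures the limiting projections generate the hyperfinite $\mathrm{II}_1$ factor, and the action is outer (Theorem \ref{th:2}). For the same measures we compute the joint law for any two subspaces of equal dimension. It is a determinantal extension of the discrete sine process that depends on the principal angles (Theorem \ref{th:3}). To our knowledge, local limits were previously available for nested subgroups only.

The difficulty is that a rotation of even two basis vectors moves particles along a whole row, with amplitudes that are products over all particles of three rows. These products do not converge absolutely, so they could retain information about the global shape. We rule this out by a variance bound that holds for every signature (Proposition \ref{pr:var}), and the $U(2)$ symmetry extends the bound to the off-diagonal operators. Once universality is established, explicit formulas can be computed in the Plancherel representations.

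Subspaces that differ in a growing number of dimensions, as in \cite{BB1}, are not covered by our theorems. The remark at the end shows that for two coordinate subspaces of equal dimension in the Plancherel case, the local statistics then become independent.

\section{Characters and Gelfand--Tsetlin bases}\label{sc:2}

Let $H_\lambda$ be the irreducible representation of $U(N)$ with signature $\lambda=(\lambda_1\ge\dots\ge\lambda_N)$, let $\Dim\lambda$ be its dimension, and let $\chi^\lambda$ be its trace divided by $\Dim\lambda$. A \emph{character} of $U(N)$ is a function $\chi=\sum_\lambda M(\lambda)\chi^\lambda$, where $M$ is a probability measure on signatures. Characters of $U(\infty)$ give examples by restriction. The bounded elements of $\prod_{M(\lambda)>0}\End H_\lambda$ form a von Neumann algebra with the trace
\[
\tau_\chi(X)=\sum_\lambda M(\lambda)\frac{\Tr X_\lambda}{\Dim\lambda}.
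\]
The whole product is the algebra of operators affiliated with it. Elements $g\in U(N)$ and the generators $E_{ij}$ of $\mathfrak{gl}(N)$ are identified with their images there, and we write $\Ad_gX=gXg^{-1}$.

The \emph{particles} of a signature $\mu$ are the integers $\mu_i-i$. For a subspace $V\subset\mathbb C^N$ and $x\in\mathbb Z$, the \emph{occupation projection} $\eta^V_x$ is the projection onto the sum of the $U(V)$-isotypic components whose signature has a particle at $x$. Clearly $\Ad_g\eta^V_x=\eta^{gV}_x$, and the projections for nested subspaces commute. Let $V_m$ be the span of the first $m$ basis vectors, and put $\eta_{m,x}=\eta^{V_m}_x$.

The $\eta_{m,x}$ are diagonal in the orthonormal Gelfand--Tsetlin basis $\{\xi_\Lambda\}$. It is indexed by \emph{patterns} $\Lambda=(l_{m,i})_{1\le i\le m\le N}$, where row $m$ lists the particles of the $U(V_m)$-signature, and
\[
l_{m+1,i}\ge l_{m,i}>l_{m+1,i+1}.
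\]
We identify diagonal operators with functions of the pattern. On them $\tau_\chi$ is the expectation $\EE$ for the measure that gives weight $M(\lambda)/\Dim\lambda$ to each pattern with top signature $\lambda$. By Weyl's dimension formula, the conditional law of row $m$ given row $m+1$ is proportional to $\prod_{i<j}(l_{m,i}-l_{m,j})$ on interlacing rows.

The \emph{flip} at $(m,x)$ moves a particle of row $m$ from $x$ to $x+1$. It preserves interlacing exactly when
\[
p_{m,x}:=\eta_{m,x}(1-\eta_{m,x+1})(1-\eta_{m+1,x})(1-\eta_{m-1,x+1})
\]
equals $1$. Let $f_{m,x}$ be the partial isometry that performs this flip on basis vectors with $p_{m,x}=1$ and annihilates the others. Put
\[
P_m(u)=\prod_i(u-l_{m,i}),\qquad A_m(u)=\frac{P_m(u)}{P_{m-1}(u)},\qquad h_m(u)=\frac{A_{m+1}(u)}{A_m(u+1)}.
\]
The Gelfand--Tsetlin formulas \cite[Theorem 2.3, Proposition 2.4]{Mol} state that, with the standard choice of phases,
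\begin{equation}\label{GT}
E_{m,m+1}=\sum_xe_{m,x},\qquad e_{m,x}=f_{m,x}a_{m,x},\qquad a_{m,x}^2=-p_{m,x}\Res_{u=x}h_m(u),
\end{equation}
where $a_{m,x}$ is diagonal and strictly positive on $\{p_{m,x}=1\}$. Also $E_{m+1,m}=E_{m,m+1}^*$.

\section{Local limits and the algebra of lozenge tilings}\label{sc:3}

Let $\chi_L$ be a character of $U(N_L)$ for $L=1,2,\dots$, and write $\tau_L=\tau_{\chi_L}$. Fix integers $n_L$ and $x_L$ with $n_L\to\infty$ and $N_L-n_L\to\infty$. \emph{From now on, rows and basis vectors are counted from $n_L$, and particle positions from $x_L$.} Thus $V_m$ has dimension $n_L+m$, and $\eta_{m,x}$, $f_{m,x}$ are defined for any fixed $(m,x)\in\mathbb Z^2$ once $L$ is large. Formulas \eqref{GT} are unchanged.

Let $G\cong U(\infty)$ be the group of unitary $\mathbb Z\times\mathbb Z$ matrices that differ from the identity in finitely many entries. Let $\Gr$ be the set of subspaces $gV_m$ with $g\in G$ and $m\in\mathbb Z$, that is, of subspaces lying between $V_{-k}$ and $V_k$ for some $k$. For large $L$ we view any $g\in G$ as an element of $U(N_L)$, and any $V\in\Gr$ as a subspace of $\mathbb C^{N_L}$.

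We say that $(\chi_L)$ has the \emph{local limit} $\PP$ if the random array $(\eta_{m,x})$ converges in finite-dimensional distributions to a measure $\PP$ on $\{0,1\}^{\mathbb Z^2}$. We call $\PP$ \emph{nondegenerate} if almost surely every row has infinitely many particles.

The main examples are the measures $\PP_z$, $\Im z>0$. These are the determinantal processes with the incomplete beta kernel \cite{OR}
\[
K(m,x;m',x')=\frac1{2\pi\ii}\int_{\bar z}^zw^{x'-x-1}(1-w)^{m'-m}\,dw,
\]
where the path crosses $(0,1)$ if $m'\ge m$ and $(-\infty,0)$ otherwise. If particles are viewed as lozenges of one type, the $\PP_z$ are the ergodic translation invariant Gibbs measures of liquid slope on lozenge tilings of the plane. They have trivial tail $\sigma$-algebra \cite[Chapter 9]{She}, and hence they are mixing under shifts. The density of particles is $(\arg z)/\pi$, so they are nondegenerate.

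Every $\PP_z$ is a local limit of \emph{one-sided Plancherel characters}. By \cite[Proposition 3.2]{BF}, one can take
\begin{equation}\label{planch}
\chi_L(g)=e^{t\Tr(g-1)},\quad t=|z|^2L,\quad n_L=[\,|1-z|^2L\,],\quad x_L=L-n_L,
\end{equation}
and $N_L=2n_L$. More examples come from \cite[Theorem 1.1]{Gor}. Suppose that the particles of the top row, divided by $N_L$, stay in a bounded interval, and that their empirical measure converges in probability to a deterministic one. Then the local limit is some $\PP_z$ at every interior point where the three limiting lozenge densities are continuous and nonzero.

Let $\PP$ be any local limit. The rule $p_{m,x}=1$ defines flips on $\{0,1\}^{\mathbb Z^2}$. They preserve $\PP$, since they preserve the measures on patterns. Let $[\omega]$ be the set of configurations reachable from $\omega$ by finitely many flips and their inverses. The operators $\eta_{m,x}$ and $f_{m,x}$ act on $\int^\oplus\ell^2([\omega])\,d\PP(\omega)$. Denote by $\M_\PP$ the von Neumann algebra that they generate. It contains $L^\infty(\PP)$ as the diagonal operators, and it has the faithful normal trace
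\[
\tau(X)=\int\langle X\delta_\omega,\delta_\omega\rangle\,d\PP(\omega).
\]
This is the algebra of the flip equivalence relation in the sense of \cite{FM}, and it is a factor if the relation is ergodic. The analogous construction on paths in the Gelfand--Tsetlin graph is due to Str\u atil\u a and Voiculescu \cite{SV}.

\section{Local convergence of operators}\label{sc:4}

We shall need limits of unbounded operators. For an operator $X$ affiliated with a von Neumann algebra with a faithful normal tracial state $\tau$, let $\tau(|X|>s)$ be the trace of the corresponding spectral projection. Put
\[
\|X\|_0=\inf\{s>0:\tau(|X|>s)\le s\},\qquad \|X\|_2^2=\tau(X^*X).
\]
We use the following standard facts, see \cite{FK}. Affiliated operators form a $*$-algebra that is complete in the metric $\|X-Y\|_0$. The quantity $\|X\|_0$ is preserved by $*$, and multiplication by contractions does not increase it. Finally,
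\begin{gather}
\|X\|_0^3\le\|X\|_2^2\le\|X\|_0^2+\|X\|^2\|X\|_0,\label{norms}\\
\tau(|XY|>ss')\le\tau(|X|>s)+\tau(|Y|>s').\label{prod}
\end{gather}
A sequence $(X_L)$ is \emph{tight} if $\lim_{s\to\infty}\limsup_L\tau_L(|X_L|>s)=0$. By \eqref{prod}, multiplication is uniformly continuous on tight families.

Let $\mathfrak A$ be the free unital $*$-algebra on the symbols $\eta_{m,x}$, $f_{m,x}$. Denote by $\pi_L(a)$ and $\pi(a)$ the images of $a\in\mathfrak A$ in the algebra of $\chi_L$ and in $\M_\PP$. The diagonal part of a word in the generators is the indicator of a cylinder event, namely that the word can be applied to the configuration and leaves it unchanged. Hence
\begin{equation}\label{words}
\tau_L(\pi_L(a))\to\tau(\pi(a)),\qquad a\in\mathfrak A.
\end{equation}

We say that affiliated operators $X_L$ \emph{converge locally} to an operator $X$ affiliated with $\M_\PP$, and write $X_L\lto X$, if for every $\epsilon>0$ there is $a\in\mathfrak A$ with
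\begin{equation}\label{def}
\|X-\pi(a)\|_0<\epsilon,\qquad\limsup_L\|X_L-\pi_L(a)\|_0<\epsilon.
\end{equation}

\begin{proposition}\label{pr:conv}
{\rm(a)} Locally convergent sequences are tight, and their limits are unique. Passing to the limit respects linear combinations, products, adjoints, and $\|\cdot\|_0$.

{\rm(b)} If $X^{(y)}_L\lto X^{(y)}$ for each $y$, and $\lim_{y\to\infty}\limsup_L\|X_L-X^{(y)}_L\|_0=0$, then $X=\lim_yX^{(y)}$ exists and $X_L\lto X$.

{\rm(c)} If $X_L\lto X$ and the $X_L$ have tight inverses, then $X$ is invertible as an affiliated operator, $X_L^{-1}\lto X^{-1}$, and $|X_L|^s\lto|X|^s$ for all real $s$.

{\rm(d)} If $X_L\lto X$ and $\sup_L\|X_L\|<\infty$, then $X$ is bounded, \eqref{def} can be achieved with $\|\cdot\|_2$ in place of $\|\cdot\|_0$, and $\tau_L(X_L)\to\tau(X)$.
\end{proposition}

\begin{proof}
The operators $\pi_L(a^*a)$ are uniformly bounded, so by \eqref{words} their spectral measures converge weakly. Therefore $\|\pi_L(a)\|_0\to\|\pi(a)\|_0$. Parts (a) and (b) follow from this, the triangle inequality, \eqref{prod}, and completeness.

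Let $X_L\lto X$. The resolvent identity gives
\[
\|(1+X^*X)^{-1}-(1+Y^*Y)^{-1}\|_0\le\|X^*X-Y^*Y\|_0 .
\]
For $a\in\mathfrak A$, the operator $(1+a^*a)^{-1}$ is a norm limit of polynomials in $a^*a$, uniformly over $\pi$ and all $\pi_L$. Hence $(1+X_L^*X_L)^{-1}\lto(1+X^*X)^{-1}$. By the Weierstrass theorem, for $\phi\in C[0,\infty]$ the map $Y\mapsto\phi(Y^*Y)$ is uniformly continuous on tight families, and $\phi(X_L^*X_L)\lto\phi(X^*X)$.

In (c), taking $\phi$ supported near $0$ shows that $\ker X=0$, so $X$ is invertible. Cutting off $r^{s/2}$ near $r=0$ and $r=\infty$ and using (b) gives $|X_L|^s\lto|X|^s$. Also $X_L^{-1}=|X_L|^{-2}X_L^*$.

In (d), assume $\|X_L\|\le1$. Taking $\phi$ that vanishes on $[0,1]$ gives $\|X\|\le1$. For $\phi(r)=\min(1,r^{-1/2})$, the map $Y\mapsto Y\phi(Y^*Y)$ takes values in the unit ball and fixes this ball pointwise. Apply a polynomial approximation of this map to the element $a$ from \eqref{def}. We obtain approximants whose images have norm at most $2$, and the claims follow from \eqref{norms} and \eqref{words}.
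\end{proof}

We shall usually omit the index $L$, and we denote a locally convergent sequence and its limit by the same symbol.

\section{The main results}\label{sc:5}

\begin{theorem}\label{th:1}
Let $(\chi_L)$ be any sequence of characters with a nondegenerate local limit $\PP$. There is an action $\alpha$ of $G$ on $\M_\PP$ by trace preserving automorphisms, depending only on $\PP$, such that
\[
\Ad_g\pi_L(a)\lto\alpha_g(\pi(a)),\qquad g\in G,\quad a\in\mathfrak A.
\]
For $V=gV_m$, the projection $\eta^V_x:=\alpha_g(\eta_{m,x})\in\M_\PP$ depends only on $V$ and $x$. For any $W_1,\dots,W_r\in\Gr$ and $x_1,\dots,x_r\in\mathbb Z$,
\begin{equation}\label{main}
\lim_{L\to\infty}\tau_L\bigl(\eta^{W_1}_{x_1}\cdots\eta^{W_r}_{x_r}\bigr)=\tau\bigl(\eta^{W_1}_{x_1}\cdots\eta^{W_r}_{x_r}\bigr).
\end{equation}
For each $k$, the convergence is uniform over $V_{-k}\subset W_j\subset V_k$.
\end{theorem}

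In the terminology of \cite{BB1}, formula \eqref{main} is convergence in the sense of states. The action $\alpha$ is given by explicit formulas, see Section \ref{sc:7}.

The theorem has a purely probabilistic consequence. The squared matrix elements $|\langle g\xi_\Lambda,\xi_{\Lambda'}\rangle|^2$ form a stochastic matrix on patterns. It gives the law of the pattern observed for one flag after the pattern for another flag has been measured.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th:1}, fix $g_1,\dots,g_r\in G$. Let $\Lambda_0$ be the random pattern of $\chi_L$, and let $\Lambda_0,\dots,\Lambda_r$ be the Markov chain whose $j$th transition matrix is $|\langle g_j\xi_\Lambda,\xi_{\Lambda'}\rangle|^2$. Its local statistics converge to those of the Markov chain with initial law $\PP$ whose $j$th transition operator sends $\phi\in L^\infty(\PP)$ to the diagonal part of $\alpha_{g_j}^{-1}(\phi)$.
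\end{corollary}

The next two theorems describe the limit for $\PP=\PP_z$. Let $\mathcal A_V\subset\M_\PP$ be the commutative von Neumann algebra generated by the $\eta^V_x$, $x\in\mathbb Z$.

\begin{theorem}\label{th:2}
Let $\PP=\PP_z$ with $\Im z>0$.

{\rm(i)} The algebras $\mathcal A_V$, $V\in\Gr$, generate $\M_\PP$, and $\M_\PP$ is the hyperfinite $\mathrm{II}_1$ factor.

{\rm(ii)} If $V,W\in\Gr$ and $V\cap W$ has codimension one in both $V$ and $W$, then none of the projections $\eta^V_x$ commutes with $\mathcal A_W$.

{\rm(iii)} The automorphism $\alpha_g$ is outer for every $g\ne1$.
\end{theorem}

Part (ii) applies, in particular, to coordinate subspaces that differ by exchanging one index.

The trace of a product of two projections is nonnegative. Therefore two algebras $\mathcal A_V$ and $\mathcal A_W$ have a joint probability law, whether or not they commute. Suppose that $V\cap W$ has the same codimension $k$ in $V$ and in $W$. Let $\theta_1,\dots,\theta_k$ be the nonzero principal angles: if $\Pi_V$ is the orthogonal projection onto $V$, then the $\cos^2\theta_j$ are the eigenvalues of $\Pi_V\Pi_W|_V$ other than $1$. Put
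\[
F(s)=\prod_{j=1}^k\bigl(\cos^2\theta_j+s\sin^2\theta_j\bigr),\qquad
\mathcal E(\varphi)=\frac{\bigl|1-|z|e^{\ii\varphi}\bigr|^2}{|1-z|^2}.
\]
With $\varphi_0=\arg z$, define
\begin{gather*}
K_0(x)=\int_{|\varphi|<\varphi_0}e^{\ii x\varphi}\,\frac{d\varphi}{2\pi},\qquad
K_+(x)=\int_{|\varphi|<\varphi_0}F(\mathcal E(\varphi))\,e^{\ii x\varphi}\,\frac{d\varphi}{2\pi},\\
K_-(x)=-\int_{\varphi_0<|\varphi|<\pi}\frac{e^{\ii x\varphi}}{F(\mathcal E(\varphi))}\,\frac{d\varphi}{2\pi}.
\end{gather*}

\begin{theorem}\label{th:3}
Let $\PP=\PP_z$, and let $V,W\in\Gr$ be as above. For pairwise distinct $x_1,\dots,x_r$ and pairwise distinct $y_1,\dots,y_s$,
\[
\tau\bigl(\eta^V_{x_1}\cdots\eta^V_{x_r}\,\eta^W_{y_1}\cdots\eta^W_{y_s}\bigr)=
\det\begin{bmatrix}K_0(x_i-x_j)&K_+(x_i-y_j)\\K_-(y_i-x_j)&K_0(y_i-y_j)\end{bmatrix}.
\]
\end{theorem}

By Theorem \ref{th:1}, this determinant is the limit for every sequence of characters with local limit $\PP_z$.

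\section{The limit of the Gelfand--Tsetlin formulas}\label{sc:6}

Fix $m$ and drop it from the notation $P_m$, $A_m$, $h_m$, $e_{m,x}$, $f_{m,x}$, $a_{m,x}$, $p_{m,x}$. Let $G_m\cong U(2)$ be the subgroup of $G$ acting on the basis vectors $m$ and $m+1$. We index its matrices by $\{1,2\}$. It preserves $V_k$ for $k\ne m$, so it commutes with all functions of the rows other than $m$. For $u\in\mathbb C\setminus\mathbb Z$ put
\[
e^+(u)=\sum_x\frac{e_x}{u-x},\qquad e^-(u)=\sum_x\frac{e_x^*}{u-x}.
\]
The following identities are a form of the Gauss decomposition in the Yangian of $\mathfrak{gl}(2)$, cf. \cite{NT}, \cite{Mol}. We derive them in our normalization.

\begin{proposition}\label{pr:gauss}
Define
\begin{gather*}
P^{11}=P(u),\qquad P^{12}=-e^+(u)P(u),\qquad P^{21}=-P(u)e^-(u),\\
P^{22}=e^+(u)P(u)e^-(u)+P(u)h(u).
\end{gather*}
Then for $g\in G_m$,
\begin{equation}\label{cov}
\Ad_gP^{ab}=\sum_{c,d=1}^2g_{ca}\bar g_{db}P^{cd}.
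\end{equation}
\end{proposition}

\begin{proof}
The operator $P(u)$ is the Capelli determinant, that is, the column determinant of $[(u+c_j)\delta_{ij}-E_{ij}]_{i,j\le m}$ with suitable constants $c_j$, see \cite[Section 2]{Mol}. Let $\tilde P^{ab}$ be obtained by replacing the last row index by $m-1+a$ and the last column index by $m-1+b$, keeping the constants. Each term of the determinant contains each of these two indices exactly once. Hence the $\tilde P^{ab}$ satisfy \eqref{cov}. With $e=E_{m,m+1}$, the infinitesimal form of \eqref{cov} gives
\[
\tilde P^{12}=[P,e],\qquad\tilde P^{21}=[e^*,P],\qquad\tilde P^{22}=P-[e,\tilde P^{21}].
\]
The flip at $x$ multiplies $P(u)$ by $1-1/(u-x)$. Thus $\tilde P^{12}=P^{12}$, and taking adjoints gives $\tilde P^{21}=P^{21}$. It follows that
\[
\tilde P^{22}=e^+(u)Pe^-(u)+P\bigl(1+[e,e^-(u)]\bigr).
\]

It remains to show that $h(u)=1+[e,e^-(u)]$. The operator $[e,e^*]$ is diagonal, and the terms $[e_x,e_y^*]$ with $x\ne y$ change row $m$ in pairwise different ways. So these terms vanish, and $[e,e^-(u)]=\sum_x[e_x,e_x^*]/(u-x)$. Since $h(\infty)=1$, it suffices to compare principal parts.

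If row $m$ contains $x$ but not $x+1$, then $h$ has residue $-e_x^*e_x$ at $x$ by \eqref{GT}; the residue vanishes when the flip is blocked. Moving this particle to $x+1$ reverses the sign of the residue. So if row $m$ contains $x+1$ but not $x$, the residue is $e_xe_x^*$. If it contains both, then interlacing forces $P_{m+1}(x)=P_{m-1}(x+1)=0$, and $h$ is regular at $x$. It is also regular if the row contains neither.
\end{proof}

The next bound involves only the number of particles in a window. Write $\nabla\phi(u)=\phi(u)-\phi(u-1)$.

\begin{proposition}\label{pr:var}
Let $y$ be a positive integer. Condition on row $m+1$, and suppose that it has $D$ particles, $\nu$ of which lie in $[-y,y-1]$. Then $\nabla P_{m+1}(\ii y)\ne0$, and
\[
B=\frac{D\,P_m(\ii y)}{\nabla P_{m+1}(\ii y)}\qquad\text{satisfies}\qquad\EE|B-1|^2\le\frac\pi\nu.
\]
\end{proposition}

\begin{proof}
Let $l_1>\dots>l_D$ be row $m+1$, and let $\Delta(t_1,t_2,\dots)=\prod_{i<j}(t_i-t_j)$. For $r\ge0$ we claim that
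\begin{equation}\label{vdm}
\nabla_{u_1}\cdots\nabla_{u_r}\Delta(u_1,\dots,u_r,l)=(D+r-1)!\sum_k\Delta(u_1,\dots,u_r,k),
\end{equation}
where $k=(k_1,\dots,k_{D-1})$ runs over $l_{i+1}<k_i\le l_i$. To see this, write $\Delta$ on the left as the determinant of the rising factorials $(t)_j$, $j=D+r-1,\dots,0$, and use $\nabla(t)_j=j(t)_{j-1}$. Subtracting the row of $l_{i+1}$ from the row of $l_i$ turns its entries into $\sum_{k_i}j(k_i)_{j-1}$. Expansion along the last column gives \eqref{vdm}.

Divide the cases $r=1,2$ by the case $r=0$. With $Q=P_{m+1}$ we get $\EE P(u)=\nabla Q(u)/D$, so $\EE B=1$ once $B$ is known to be defined, and
\begin{align*}
D(D+1)\,\EE P(u)P(w)&=\frac{\nabla_u\nabla_w\bigl[(u-w)Q(u)Q(w)\bigr]}{u-w}\\
&=\nabla Q(u)\nabla Q(w)+\frac{Q(u)\nabla Q(w)-Q(w)\nabla Q(u)}{u-w}.
\end{align*}
Put $\Phi=Q(\ii y-1)/Q(\ii y)$, so that $\nabla Q(\ii y)=(1-\Phi)Q(\ii y)$. The argument of $\Phi$ is the total angle under which the intervals $[l_i,l_i+1]$ are seen from $\ii y$:
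\[
\beta=\sum_i\int_{l_i}^{l_i+1}\frac{y\,dt}{y^2+t^2},\qquad 0<\beta<\pi,\qquad\beta\ge\frac\nu{2y}.
\]
Hence $\Phi\ne1$. Since $\nu\le2y$, we have $|1-\Phi|\ge\sin\min(\beta,\pi/2)\ge\nu/(\pi y)$. Taking $u=\ii y$ and $w=-\ii y$ above, we obtain
\[
\EE|B|^2=\frac D{D+1}\Bigl(1+\frac1y\,\Im\frac1{1-\Phi}\Bigr)\le1+\frac\pi\nu.\qedhere
\]
\end{proof}

Some products over the particles converge for deterministic reasons. Let $d_x=\eta_{m,x}-\eta_{m-1,x}$. By interlacing, the nonzero $d_x$ alternate in sign, and the rightmost one is $+1$. For $u,w\notin\mathbb Z$ consider
\begin{equation}\label{R}
R_m(u,w)=\frac{A_m(u)}{A_m(w)}=\prod_x\Bigl(\frac{u-x}{w-x}\Bigr)^{d_x}.
\end{equation}
The function $\log\frac{u-x}{w-x}$ is $O(1/|x|)$, with increments $O(1/x^2)$. By summation by parts, the factors with $|x|>y$ contribute $1+O(1/y)$, uniformly in the pattern and in bounded $u,w$. Hence $R_m(u,w)$ converges locally. It is bounded uniformly in $L$ and in the pattern on compact subsets of $(\mathbb C\setminus\mathbb Z)^2$, and so is its inverse $R_m(w,u)$. The same holds for
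\[
\rho(u,w):=\frac{h(u)}{h(w)}=R_{m+1}(u,w)\,R_m(w+1,u+1).
\]

\begin{proposition}\label{pr:lim}
Suppose that $(\chi_L)$ has a nondegenerate local limit.

{\rm(a)} For $u\notin\mathbb Z$, the operators $h(u)$ have tight inverses and converge locally to $\lim_{y\to\infty}\rho(u,\ii y)$.

{\rm(b)} The operators $b_x:=a_x^2+1-p_x$ have tight inverses and converge locally. Consequently $e_x=f_xb_x^{1/2}$ converges locally.

{\rm(c)} If $c_x=O(1/|x|)$ are constants, then $\sum_xc_xe_x$ converges locally. In particular, $e^\pm(u)$ converge locally.
\end{proposition}

\begin{proof}
Call a family of operators depending on $L$ and $y\in\mathbb N$ \emph{negligible} if $\lim_y\limsup_L\|\cdot\|_0=0$. Put $B^{ab}=D\,P^{ab}/\nabla P_{m+1}$ at $u=\ii y$, so that $B^{11}=B$. Fix $\nu$, and let $q$ be the indicator that row $m+1$ has at least $\nu$ particles in $[-y,y-1]$. By nondegeneracy, $1-q$ is negligible.

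By Proposition \ref{pr:var}, $\|q(B-1)\|_2^2\le\pi/\nu$. Conjugate by $g\in G_m$, which commutes with $q$ and $P_{m+1}$. By \eqref{cov}, the same bound holds for $q\sum_{a,b}v_a\bar v_b(B^{ab}-\delta_{ab})$ with any unit vector $v\in\mathbb C^2$. By polarization,
\begin{equation}\label{small}
\|q(B^{ab}-\delta_{ab})\|_2^2\le C/\nu
\end{equation}
with an absolute constant $C$. As $\nu$ is arbitrary, all $B^{ab}-\delta_{ab}$ are negligible.

(a) The definition of $P^{ab}$ gives $h(\ii y)=B^{-1}(B^{22}-B^{12}B^{-1}B^{21})$. Hence $h(\ii y)^{\pm1}-1$ are negligible. Writing $h(u)=\rho(u,\ii y)h(\ii y)$ with a large fixed $y$ shows that $h(u)^{\pm1}$ are tight. Therefore
\[
h(u)-\rho(u,\ii y)=h(u)\bigl(1-h(\ii y)^{-1}\bigr)
\]
is negligible, and Proposition \ref{pr:conv}(b) applies.

(b) We have $a_x^2=-p_x\,h(\ii)\Res_{u=x}\rho(u,\ii)$. Split the products \eqref{R} at a large distance $y$. On $\{p_x=1\}$, the residue is then a nonvanishing function of finitely many sites times $1+O(1/y)$. So $p_x\Res_{u=x}\rho(u,\ii)$ converges locally and is bounded away from zero on $\{p_x=1\}$. Now use (a) and Proposition \ref{pr:conv}(c).

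(c) The vectors $e_x\xi_\Lambda$ with different $x$ are orthogonal. Thus \eqref{small} for $B^{12}=-e^+(\ii y)B$ reads
\[
\EE\Bigl[q\,|B|^2\sum_x\frac{a_x^2}{x^2+y^2}\Bigr]\le\frac C\nu.
\]
Let $q'$ be the indicator of $\{q=1,\ |B|\ge1/2\}$. Then $\EE(q-q')\le4\pi/\nu$. For $|x|>y$ we have $|c_x|^2\le C'/(x^2+y^2)$, and so
\[
\Bigl\|\sum_{|x|>y}c_xe_x\,q'\Bigr\|_2^2=\EE\Bigl[q'\sum_{|x|>y}|c_x|^2a_x^2\Bigr]\le\frac{4CC'}\nu.
\]
Since $\|X\|_0\le\|Xq'\|_0+\EE(1-q')$ and $\nu$ is arbitrary, the tail $\sum_{|x|>y}c_xe_x$ is negligible. Apply (b) and Proposition \ref{pr:conv}(b).
\end{proof}

\section{The action of the infinite-dimensional unitary group}\label{sc:7}

\begin{proposition}\label{pr:U2}
Suppose that $(\chi_L)$ has a nondegenerate local limit, and let $g=g_L$ be a convergent sequence in $G_m$. If $X_L$ converges locally, then so does $\Ad_{g_L}X_L$.
\end{proposition}

\begin{proof}
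Let $\mathcal C$ be the set of sequences $X$ for which both $X$ and $\Ad_gX$ converge locally. Since $\Ad_g$ preserves the trace, $\mathcal C$ is closed under the operations of Proposition \ref{pr:conv}(a)--(c). It therefore suffices to show that $\mathcal C$ contains all $\eta_{k,x}$ and $f_{k,x}$.

\emph{Step 1.} Put $T^{ab}(u)=P(u)^{-1}P^{ab}$. We have $e^+(u)P(u)=P(u)e^+(u-1)$, so
\[
\bigl[T^{ab}(u)\bigr]=\begin{bmatrix}1&-e^+(u-1)\\-e^-(u)&e^+(u-1)e^-(u)+h(u)\end{bmatrix}.
\]
These entries converge locally by Proposition \ref{pr:lim}. By \eqref{cov},
\begin{equation}\label{S}
\Ad_gP(u)=P(u)S_g(u),\qquad S_g(u):=\sum_{c,d}g_{c1}\bar g_{d1}T^{cd}(u).
\end{equation}
Thus $S_g(u)$ converges locally. Its inverse equals $\Ad_gS_{g^{-1}}(u)$, which is tight. So the inverse converges locally too. As $g$ commutes with $P_{m-1}$, we have
\begin{equation}\label{action}
\begin{aligned}
\Ad_gR_m(u,w)&=S_g(w)^{-1}R_m(u,w)S_g(u),\\
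\Ad_gT^{ab}(u)&=S_g(u)^{-1}\sum_{c,d}g_{ca}\bar g_{db}T^{cd}(u).
\end{aligned}
\end{equation}
Hence $R_m(u,w)$ and $e^+(u)$ belong to $\mathcal C$.

\emph{Step 2: occupation projections.} For $k\ne m$, the projection $\eta_{k,x}$ is fixed by $\Ad_g$. Next,
\[
\eta_{m,x}-\eta_{m-1,x}=\frac1{2\pi\ii}\oint_{|w-x|=1/2}\partial_uR_m(u,w)\big|_{u=w}\,dw.
\]
The function $R_m$ is analytic and uniformly bounded near this contour. By Cauchy's estimates, difference quotients and Riemann sums approximate the right side in operator norm, uniformly in $L$. These approximations lie in $\mathcal C$, so $\eta_{m,x}\in\mathcal C$.

\emph{Step 3: the operators $e_{k,x}$.} For $k=m$ use
\begin{equation}\label{ex}
e_{m,x}=(u-x)(1-\eta_{m,x})\,e^+(u)\,\eta_{m,x}.
\end{equation}
For $k\ne m$ write $e_{k,x}=(1-\eta_{k,x})E_{k,k+1}\eta_{k,x}$, where $\eta_{k,x}$ commutes with $G_m$. If $|k-m|\ge2$, this operator is fixed by $\Ad_g$. For the two remaining rows,
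\begin{align*}
\Ad_ge_{m+1,x}&=g_{22}\,e_{m+1,x}+g_{12}\,[E_{m,m+1},e_{m+1,x}],\\
\Ad_ge_{m-1,x}&=\bar g_{11}\,e_{m-1,x}-\bar g_{21}\,[E_{m,m+1},e_{m-1,x}].
\end{align*}
We must show that these commutators converge locally.

Let $|x-y|\ge2$. The flips at $(j,y)$ and $(j+1,x)$ commute, and neither affects whether the other is allowed. The coefficient $a_{j,y}^2$ depends on row $j+1$ through the factor $P_{j+1}(y)$, and the flip at $(j+1,x)$ multiplies it by $(y-x-1)/(y-x)$. The coefficient $a_{j+1,x}^2$ depends on row $j$ through $P_j(x+1)$, and the flip at $(j,y)$ multiplies it by the reciprocal number. Therefore
\[
e_{j,y}\,e_{j+1,x}=\frac{y-x-1}{y-x}\,e_{j+1,x}\,e_{j,y}.
\]
For $k=m\pm1$ this gives
\[
[E_{m,m+1},e_{k,x}]=\sum_{|y-x|\le1}[e_{m,y},e_{k,x}]+e_{k,x}\sum_{|y-x|\ge2}c_y\,e_{m,y},
\]
where $c_y=1/(x-y)$ for $k=m+1$ and $c_y=1/(x-y-1)$ for $k=m-1$. The right side converges locally by Proposition \ref{pr:lim}. So all $e_{k,x}$ lie in $\mathcal C$.

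\emph{Step 4: flips.} The operator $b_{k,x}=e_{k,x}^*e_{k,x}+1-p_{k,x}$ lies in $\mathcal C$ and has tight inverse. Hence $f_{k,x}=e_{k,x}b_{k,x}^{-1/2}\in\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
The subgroups $G_m$ generate $G$. By Proposition \ref{pr:U2}, $\Ad_g$ preserves local convergence for every $g\in G$. Let $\alpha_g(\pi(a))$ be the limit of $\Ad_g\pi_L(a)$. By Proposition \ref{pr:conv}(a),(d), this is a well defined trace preserving $*$-homomorphism $\pi(\mathfrak A)\to\M_\PP$. It extends by continuity to $\M_\PP$ and to the affiliated operators. By Proposition \ref{pr:conv}(b),
\begin{equation}\label{equiv}
X_L\lto X\quad\text{implies}\quad\Ad_gX_L\lto\alpha_g(X).
\end{equation}
Thus $\alpha_g\alpha_{g'}=\alpha_{gg'}$, and $\alpha$ is an action by automorphisms. In particular, the formulas \eqref{action} hold in the limit with $\alpha_g$ in place of $\Ad_g$.

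If two sequences of characters have the same local limit $\PP$, apply the above to the sequence that alternates between them. This shows that $\alpha$ depends only on $\PP$. Since $\Ad_g\eta_{m,x}=\eta_x^{gV_m}$ for finite $L$, the limit depends only on $gV_m$ and $x$. Formula \eqref{main} follows from Proposition \ref{pr:conv}(a),(d).

Finally, let $g_L\to g$ in the unitary group of $V_k\ominus V_{-k}$. Each $g_L$ is a product of boundedly many elements of the subgroups $G_m$, taken in a fixed order. Every subsequence has a further subsequence along which these factors converge. Apply Proposition \ref{pr:U2} to sequences that alternate between the factors and their limits. This gives $\Ad_{g_L}\pi_L(a)\lto\alpha_g(\pi(a))$, and uniformity in \eqref{main} follows by compactness.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The $j$th transition operator $Q_j$ sends a function $\phi$ of the pattern to the diagonal part of $\Ad_{g_j}^{-1}\phi$. For functions $\phi_0,\dots,\phi_r$ of finitely many sites,
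\[
\EE\prod_j\phi_j(\Lambda_j)=\tau_L\bigl(\phi_0\,Q_1(\phi_1\,Q_2(\cdots Q_r\phi_r))\bigr).
\]
Taking the diagonal part is a contraction for $\|\cdot\|$ and for $\|\cdot\|_2$. On words it is given by the same cylinder function for all large $L$ and in the limit. By Proposition \ref{pr:conv}(d), it respects local convergence of bounded sequences. Together with \eqref{equiv}, this proves the claim.
\end{proof}

\section{Noncommutativity of the limit}\label{sc:8}

\begin{proof}[Proof of Theorem \ref{th:2}]
Two tilings that differ in finitely many lozenges are connected by flips \cite{Thu}. So flip invariant events are tail events, and $\M_\PP$ is a factor. It is infinite-dimensional and has a finite trace. The $\eta_{m,x}$ and $f_{m,x}$ from any finite box generate a finite-dimensional algebra. Hence $\M_\PP$ is the hyperfinite $\mathrm{II}_1$ factor. In particular $\M_\PP\ne L^\infty(\PP)$, so by translation invariance every $f_{m,x}$ is nonzero.

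Fix $m$. For finite $L$ consider the diagonal operator
\[
Z=A_m(\tfrac12)\,\biggl|\frac{P_{m-1}(\frac12)}{P_{m+1}(\frac12)}\biggr|^{1/2}.
\]
We have $Z^2=|R_m(\frac12,\frac32)/h_m(\frac12)|$, so $|Z|^{\pm1}$ converge locally. The sign of $Z$ is $-d_x$, where $x$ is the smallest positive integer with $d_x\ne0$, if there is one. Such an $x$ exists $\PP$-almost surely by mixing, because $d_{x+1}=1$ on the range of $f_{m,x}$. So the sign converges locally as well. Thus $Z$ converges to an almost surely nonzero function of the rows $m-1$, $m$, $m+1$. By \eqref{S} and \eqref{equiv}, in the limit
\begin{equation}\label{Z}
S_g(\tfrac12)=Z^{-1}\alpha_g(Z),\qquad g\in G_m.
\end{equation}

(i) The von Neumann algebra $\mathcal N$ generated by all $\mathcal A_V$ is $\alpha$-invariant and contains $L^\infty(\PP)$. By \eqref{Z}, all $S_g(\frac12)$ are affiliated with $\mathcal N$. By polarization, so is $e^+(-\frac12)$, and then so is $e_{m,x}$ by \eqref{ex}. Hence $f_{m,x}=e_{m,x}b_{m,x}^{-1/2}\in\mathcal N$ for all $m$ and $x$, and $\mathcal N=\M_\PP$.

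(ii) Applying $\alpha$, we may assume that $V=V_m$ and $W=gV_m$, where $g\in G_m$ and $g_{21}\ne0$. Suppose that $\eta_{m,x}$ commutes with $\mathcal A_W$. The operator $\alpha_g(Z)$ is affiliated with the algebra generated by $\mathcal A_{V_{m-1}}$, $\mathcal A_W$ and $\mathcal A_{V_{m+1}}$. So $\eta_{m,x}$ commutes with it, and by \eqref{Z} it commutes with $S_g(\frac12)$.

By mixing, $J=f_{m,x}f_{m,y}^*\ne0$ for some $y\ge x+3$. Only one term of $S_g(\frac12)$ can vacate both $x$ and $y+1$ while filling $x+1$ and $y$. This gives
\[
JJ^*\,S_g(\tfrac12)\,J^*J=\frac{|g_{21}|^2\,e_{m,x}e_{m,y}^*}{(-\frac12-x)(\frac12-y)}
\]
for finite $L$, and hence in the limit. The right side is nonzero, as it is $J$ times an invertible diagonal operator. But $J^*J\le\eta_{m,x}$ and $JJ^*\le1-\eta_{m,x}$, so the left side vanishes. This is a contradiction.

(iii) Let $\sigma$ be the automorphism of $\M_\PP$ induced by the shift $x\mapsto x+1$. Replacing $x_L$ by $x_L+1$ does not change the local limit, so $\sigma$ commutes with $\alpha$ by Theorem \ref{th:1}. Suppose that $\alpha_g$ is conjugation by a unitary $U\in\M_\PP$. For $X\in\pi(\mathfrak A)$ and any $j$,
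\[
\|\alpha_g(X)-X\|_2=\|[U,\sigma^j(X)]\|_2.
\]
The right side tends to $0$ as $j\to\infty$, because $U$ is a $\|\cdot\|_2$-limit of elements of $\pi(\mathfrak A)$. Hence $\alpha_g$ is the identity. Now $g$ is conjugate in $G$ to a diagonal matrix with entries $t_j$, and this matrix multiplies $f_{m,x}$ by $t_m\bar t_{m+1}$. So all $t_j$ are equal. Almost all of them are $1$, and therefore $g=1$.
\end{proof}

\section{Two subspaces in a Plancherel representation}\label{sc:9}

By Theorem \ref{th:1}, it suffices to prove Theorem \ref{th:3} by computing the limit for the characters \eqref{planch}. Changing $n_L$ by a constant does not affect their local limit, so we may assume that $\dim V=\dim W=n_L=:n$.

We describe a signature $\lambda$ of $U(V)$ by the points $k_i=\lambda_i+n-i$. The site $x$ then corresponds to the point $L+x$. These points form the Charlier ensemble on $\mathbb Z_{\ge0}$: their law is proportional to $\Delta(k)^2\prod_iw(k_i)$, where $w(j)=e^{-t}t^j/j!$, see \cite[Lemma 4.2]{BO}. Let $q_j$ be the orthonormal polynomials for $w$. For partitions $\mu$ with at most $n$ rows, the functions
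\[
C_\mu=\frac{\det[q_{\mu_j+n-j}(k_i)]_{i,j=1}^n}{\det[q_{n-j}(k_i)]_{i,j=1}^n}
\]
form an orthonormal basis for this ensemble. Let $C_\mu^V$ be the operator obtained by evaluating $C_\mu$ on the $U(V)$-signature. Denote the Schur polynomials by $s_\mu$.

\begin{proposition}\label{pr:gram}
We have $\tau_L(C_\mu^VC_\nu^W)=\delta_{\mu\nu}\gamma_\mu$, where
\[
\gamma_\mu=\frac{s_\mu(\cos^2\theta_1,\dots,\cos^2\theta_k,1^{n-k})}{s_\mu(1^n)}.
\]
\end{proposition}

\begin{proof}
We use the standard Fock space realization of $\chi=\chi_L$. Let $\mathcal B$ be the space of entire functions of an $N_L\times N_L$ matrix $Y$ that are square integrable for the Gaussian probability measure with density proportional to $e^{-t\Tr Y^*Y}$. Its reproducing kernel is $e^{t\Tr A^*Y}$. For unitary $g$ and $v$,
\[
\chi(v^{-1}g)=\overline{\chi(v)}\,\chi(g)\,e^{t\Tr(v-1)^*(g-1)}.
\]
Hence $v^{-1}\mapsto\overline{\chi(v)}\,e^{t\Tr(v-1)^*Y}$ extends to a linear isometry $X\mapsto\hat X$ from the $\|\cdot\|_2$-closed span of the group into $\mathcal B$, and
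\[
\tau_L(Xg)=\chi(g)\,\hat X(g-1).
\]
If $X$ lies in the closed span of $U(V)$, as $C^V_\mu$ does, then $\hat X$ depends only on $\Pi_VY\Pi_V$.

Let $g\in U(V)$ have eigenvalues $\zeta_1,\dots,\zeta_n$ on $V$. Orthogonality of $q_j$ to polynomials of lower degree gives
\[
\sum_lw(l)q_j(l)\zeta^l=\mathrm{const}_j\,(\zeta-1)^je^{t(\zeta-1)}.
\]
By Weyl's formula and the Cauchy--Binet identity,
\[
\tau_L(C_\mu^Vg)=\mathrm{const}\,\frac{\det\bigl[\sum_lw(l)q_{\mu_j+n-j}(l)\zeta_i^l\bigr]}{\Delta(\zeta)}=\kappa_\mu\,\chi(g)\,s_\mu(\zeta_1-1,\dots,\zeta_n-1),
\]
where $\kappa_\mu$ does not depend on $V$. An entire function on $\End V$ is determined by its values on $U(V)-1$. Therefore $\hat C^V_\mu(Y)=\kappa_\mu s_\mu(Y\Pi_V)$, with $s_\mu$ evaluated on the eigenvalues.

The Gaussian measure is invariant under left and right unitary multiplication. Schur orthogonality thus gives
\[
\langle s_\mu(YA),s_\nu(YA')\rangle_{\mathcal B}=\delta_{\mu\nu}\,\kappa'_\mu\,s_\mu(AA'^*)
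\]
with constants $\kappa'_\mu$. So $\tau_L(C_\mu^VC_\nu^W)=\delta_{\mu\nu}|\kappa_\mu|^2\kappa'_\mu\,s_\mu(\Pi_V\Pi_W)$. The case $W=V$ determines the constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
The functions $\psi_j=q_j\sqrt w$ form an orthonormal basis of $\ell^2(\mathbb Z_{\ge0})$. The vectors $\Psi_\mu=\psi_{\mu_1+n-1}\wedge\dots\wedge\psi_{\mu_n}$ form an orthonormal basis of its $n$th exterior power. Functions of the configuration act there by multiplication, and $C_\mu\Psi_\varnothing=\Psi_\mu$. Let $\phi$ and $\phi'$ be the indicators that all $x_i$, respectively all $y_j$, are occupied. By Proposition \ref{pr:gram},
\begin{equation}\label{Gamma}
\tau_L\bigl(\eta^V_{x_1}\cdots\eta^V_{x_r}\eta^W_{y_1}\cdots\eta^W_{y_s}\bigr)=\langle\Gamma\phi\Psi_\varnothing,\phi'\Psi_\varnothing\rangle,\qquad\Gamma\Psi_\mu:=\gamma_\mu\Psi_\mu.
\end{equation}

\emph{Step 1: the one-particle limit.} We follow the spectral method of Borodin and Olshanski \cite{BO}. Let $\mathcal D\psi_j=n^{-1}(j+\frac12)\psi_j$. By the difference equation for the Charlier polynomials \cite[Lemma 4.3]{BO},
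\[
n(\mathcal D\psi)(l)=(l+t+\tfrac12)\psi(l)-\sqrt{t(l+1)}\,\psi(l+1)-\sqrt{tl}\,\psi(l-1),
\]
and finitely supported functions form a core. Put $l=L+x$, and extend $\mathcal D$ by zero to $\ell^2(\mathbb Z)$. On finitely supported functions, $\mathcal D$ converges to the convolution operator with symbol
\[
\frac{1+|z|^2-2|z|\cos\varphi}{|1-z|^2}=\mathcal E(\varphi).
\]
Hence it converges in the strong resolvent sense. The limit has no eigenvalues, so bounded piecewise continuous functions of $\mathcal D$ converge strongly \cite[Section VIII.7]{RS}. Note that $\mathcal E(\varphi)<1$ exactly when $|\varphi|<\varphi_0$.

\emph{Step 2: the relevant partitions.} Let $c=1+\max\mathcal E$. The occupation number of the site $x$ is $\iota(\delta_x)\iota(\delta_x)^*$, where $\iota(v)$ is exterior multiplication by $v$ and $\|\iota(v)\|\le\|v\|$. By Step 1, $\|\delta_x-\mathbf 1_{\{\mathcal D\le c\}}\delta_x\|\to0$. Make this replacement in the $r$ factors of $\phi$. Each factor exchanges at most one $\psi_j$ for another. So $\phi\Psi_\varnothing$ is within $o(1)$ of the span of the $\Psi_\mu$ with $\mu\in\mathcal Y_n$, where $\mathcal Y_n$ consists of the partitions with at most $n$ rows, at most $r$ diagonal boxes, and $\mu_1\le cn$.

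\emph{Step 3: factorization of $\gamma_\mu$.} Define
\[
\gamma'_\mu=\prod_i\frac{F\bigl(1-(\mu'_i-i+\frac12)/n\bigr)}{F\bigl(1+(\mu_i-i+\frac12)/n\bigr)},
\]
where $\mu'$ is the transposed partition and $i$ runs over the diagonal boxes. We claim that $\gamma_\mu-\gamma'_\mu\to0$ uniformly over $\mathcal Y_n$.

By compactness, it suffices to consider sequences with $\mu_i/n\to\mathsf a_i$ and $\mu'_i/n\to\mathsf b_i$ for $i\le r$. Then $|\mu|/n\to\sum_i(\mathsf a_i+\mathsf b_i)$. For such sequences the Vershik--Kerov theorem \cite[Theorem 1.1]{OO} states that
\[
\frac{s_\mu(\zeta_1,\dots,\zeta_k,1^{n-k})}{s_\mu(1^n)}\to\prod_{j=1}^k\prod_{i=1}^r\frac{1+\mathsf b_i(\zeta_j-1)}{1-\mathsf a_i(\zeta_j-1)}
\]
uniformly on the torus $|\zeta_j|=1$. By the maximum principle, the convergence holds on the closed polydisc. At $\zeta_j=\cos^2\theta_j$ the limit is $\prod_iF(1-\mathsf b_i)/F(1+\mathsf a_i)$, which is also the limit of $\gamma'_\mu$. This proves the claim.

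Both $\gamma_\mu$ and $\gamma'_\mu$ lie in $[0,1]$ for all $\mu$. By Step 2, replacing $\Gamma$ in \eqref{Gamma} by the operator $\Gamma'$ with eigenvalues $\gamma'_\mu$ causes an error $o(1)$.

\emph{Step 4: the determinant.} The operator $\Gamma'$ is the $n$th exterior power of $\mathcal K=F(\mathcal D)^{-1}$, normalized to fix $\Psi_\varnothing$. So $\langle\Gamma'\phi\Psi_\varnothing,\phi'\Psi_\varnothing\rangle$ is a correlation function of the normalized weight
\[
\mathrm{const}\cdot\det[\psi_{j-1}(k_i)]\,\det[\mathcal K(k_i,k'_j)]\,\det[\psi_{j-1}(k'_i)]
\]
on pairs of $n$-point configurations. By the Eynard--Mehta theorem \cite{BR}, such correlation functions are determinantal. The $\psi_j$ are orthonormal eigenfunctions of $\mathcal K$, so the Gram matrix in that theorem is diagonal. Up to transposition, the kernel is
\[
\begin{bmatrix}\mathbf 1_{\{\mathcal D<1\}}&F(\mathcal D)\,\mathbf 1_{\{\mathcal D<1\}}\\-F(\mathcal D)^{-1}\mathbf 1_{\{\mathcal D>1\}}&\mathbf 1_{\{\mathcal D<1\}}\end{bmatrix}.
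\]
By Step 1, its four blocks converge entrywise to $K_0$, $K_+$, $K_-$ and $K_0$.
\end{proof}

\begin{remark}
For the characters \eqref{planch}, let $V$ and $W$ be coordinate subspaces with index sets $I$ and $I'$ of size $n$, and let $|I\setminus I'|\to\infty$. Then their local statistics become independent. Indeed, for any fixed $k$ we eventually have $\gamma_\mu^2\le\gamma_\mu\le\gamma_\mu^{(k)}:=s_\mu(1^{n-k})/s_\mu(1^n)$. By \eqref{Gamma}, the squared covariance of $\phi$ and $\phi'$ is at most $\sum_{\mu\ne\varnothing}\gamma_\mu^{(k)}\langle\phi\Psi_\varnothing,\Psi_\mu\rangle^2$. This sum converges to the covariance of two copies of $\phi$ in Theorem \ref{th:3} with $F(s)=s^k$. That covariance tends to $0$ as $k\to\infty$, because $K_\pm\to0$.
\end{remark}

\end{document}
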